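# Generalized Regression Estimators Can Gain from Irrelevant Covariates: A Sharp Condition on the Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ta, Shao, Li and Wang (2020) expected, without proof, that the generalized regression estimator loses efficiency as the ratio of the number of covariates $p$ to the sample size $n$ grows. We determine when this is true. We assume a homoscedastic linear model, bounded relative weights with a limiting distribution, and covariates of which all but a fixed number of components are centered, i.i.d. and independent of the design. Efficiency is measured by the limiting variance given the sample and covariates, with $p/n\to\gamma<1$. For negligible sampling fractions, this variance increases in $\gamma$ for every design whose inclusion probabilities differ by a factor of at most $R$ if and only if $R\le 2+\sqrt3$. We also give the exact condition for other sampling fractions. For sufficiently unequal probabilities, irrelevant covariates can make the estimator better, by any prescribed factor, than the one using the true regression coefficient. The ranking of the two can also reverse any number of times as $\gamma$ grows. A finite-sample version, for one normal covariate added to arbitrary covariates, has the sharp constant $3/2+\sqrt2$ at negligible sampling fractions.

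*Key words and phrases:* Calibration, design effect, high dimension, model-assisted estimation, unequal probability sampling, weighted least squares.

## 1. Introduction

The generalized regression (GREG) estimator of Cassel, Särndal and Wretman (1976) corrects the Horvitz–Thompson estimator using known covariate totals. Equivalently, it adjusts the sampling weights until they reproduce those totals (Deville and Särndal (1992)). Each additional total perturbs the weights, which is a standard reason to omit covariates unrelated to the study variable (Nascimento Silva and Skinner (1997)).

Ta et al. (2020) compared the GREG estimator based on the weighted least squares estimator (WLSE) with an oracle that uses the true regression coefficient. Their Theorem 1 states that the two are asymptotically equivalent if $p/n\to0$, and in general are not if $p/n\to\gamma>0$. After the theorem, they remark that the efficiency gain should deteriorate as $p/n$ increases, but that a proof is lacking. Under simple random sampling with normal covariates, this follows from the classical variance factor $1/(1-\gamma)$. The question therefore concerns unequal probabilities.

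Later work gives convergence rates for calibration and model-assisted estimators with diverging $p$ (Chauvet and Goga (2022); Dagdoug, Goga and Haziza (2023)), and the high-dimensional bias of their variance estimators (Eustache, Dagdoug and Haziza (2025); Bouhadra and Dagdoug (2026)). Outside survey sampling, irrelevant covariates are known to help minimum-norm interpolation when $p>n$, where the risk can oscillate (Kobak, Lomond and Sanchez (2020); Chen et al. (2021)). For unweighted least squares with $p<n$, the Gauss–Markov theorem excludes this. To our knowledge, none of these studies settles the question for survey weights.

We show that the expected strengthening of the theorem of Ta et al. is false, and find exactly the ranges of inclusion probabilities that guarantee it. Many irrelevant covariates have two effects. They add noise to the weights, and they flatten the weights, as if a constant had been added to every inclusion probability. The second effect can dominate.

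Section 2 states our assumptions and derives the limiting variance. The closest earlier calculation is that of El Karoui and Purdom (2018) for least squares with bootstrap weights. It already contains our fixed-point equation and variance inflation factor. We extend it to finite populations and to weights that depend on some of the covariates. The main result is the sharp condition in Section 3. Section 4 shows how severe the failure can be. Proofs are collected in the Supplementary Material at the end.

## 2. The Generalized Regression Estimator with Proportionally Many Covariates

A sample $S$ of size $n$ is drawn from $U=\{1,\dots,N\}$ with inclusion probabilities $\pi_i$. The target is $Y=\sum_{i\in U}y_i$, and the total $X=\sum_{i\in U}x_i\in\mathbb R^p$ is known. Let $\mathcal F$ be generated by $S$ and all $(x_i,\pi_i)$. We assume

$$y_i=\mu+\beta^Tx_i+\epsilon_i,\tag{2.1}$$

where the errors are mutually independent, independent of $\mathcal F$, and have mean zero and variance $\sigma^2>0$.

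Write $\hat Y_{\rm ht}$, $\hat X_{\rm ht}$ and $\hat N$ for the sums over $S$ of $y_i/\pi_i$, $x_i/\pi_i$ and $1/\pi_i$. Let $\hat\beta$ be the slope of the least squares fit with an intercept and weights $1/\pi_i$. The two estimators compared by Ta et al. (2020) are

$$\hat Y_{\rm wls}=\hat Y_{\rm ht}+\hat\beta^T(X-\hat X_{\rm ht}),\qquad \hat Y^*=\hat Y_{\rm ht}+\beta^T(X-\hat X_{\rm ht}).$$

The normal equations give $\hat Y_{\rm wls}=\sum_{i\in S}\omega_iy_i$, where $\pi_i\omega_i$ is affine in $x_i$, $\sum_S\omega_i=\hat N$ and $\sum_S\omega_ix_i=X$. Hence

$$\hat Y_{\rm wls}-Y=\mu(\hat N-N)+\sum_{i\in S}(\omega_i-1)\epsilon_i-\sum_{i\notin S}\epsilon_i.\tag{2.2}$$

The same formula holds for $\hat Y^*$, with $1/\pi_i$ in place of $\omega_i$. The estimators thus have the same conditional bias, which vanishes if $\hat N=N$ or $\mu=0$. We compare them through the normalized variance

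$$\mathcal V(D)=\frac{n}{N^2\sigma^2}\operatorname{var}(D\mid\mathcal F).$$

All limits are in probability as $N\to\infty$, so $n$ may be random.

The limit will be expressed through a random vector $(w,u)\in(0,\infty)\times\mathbb R^q$ with $Ew=1$. It represents the relative weight of a sampled unit and the covariates used by the design. Let $\mathcal L$ be the space of affine functions of $u$. For $\gamma\in[0,1)$, let $c\ge0$ be the unique solution of

$$E\left(\frac{cw}{1+cw}\right)=\gamma,\tag{2.3}$$

and put

$$\tilde w=\frac{w}{1+cw},\qquad a=\frac{cE\tilde w^2}{E\tilde w}\in[0,1).$$

Calibrate $\tilde w$ on $u$ by defining $g=\tilde w\ell$, where $\ell\in\mathcal L$ solves

$$E(g\phi)=E(w\phi)\quad\text{for all }\phi\in\mathcal L.\tag{2.4}$$

Finally, set

$$V(\gamma)=\frac{Eg^2-f}{1-a},\tag{2.5}$$

where $f$ is the limiting sampling fraction. At $\gamma=0$, we have $g=w$ and $V(0)=Ew^2-f$.

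**Theorem 1.** *Suppose that (2.1) holds, that $n\to\infty$, $n/N\to f\in[0,1)$ and $p/n\to\gamma\in(0,1)$, and that the following conditions hold.*

(C1) *$x_i=L(u_i^T,z_i^T)^T$, where $L$ is a nonrandom nonsingular matrix and $u_i$ has a fixed dimension $q\ge0$. The entries of $z_1,\dots,z_N$ are i.i.d. from a fixed law with mean zero, variance one and a finite fourth moment. They are independent of $\{S,(u_i,\pi_i)_{i\in U}\}$.*

(C2) *With probability tending to one, the relative weights $w_i=n/(N\pi_i)$, $i\in S$, lie in a fixed compact subset of $(0,\infty)$. The empirical law of $(w_i,u_i)_{i\in S}$ converges, weakly and with its second moments, to the law of $(w,u)$. The covariance matrix of $u$ is nonsingular.*

(C3) *$\hat N/N\to1$ and $N^{-1}(\sum_Su_i/\pi_i-\sum_Uu_i)\to0$.*

*Then the WLSE exists with probability tending to one, and*

(a) *$\mathcal V(\hat Y_{\rm wls}-Y)\to V(\gamma)$ and $\mathcal V(\hat Y^*-Y)\to V(0)$;*

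(b) *$\mathcal V(\hat Y_{\rm wls}-\hat Y^*)\to E(g-w)^2+aV(\gamma)\ge(1-f)\gamma/(1-\gamma)$.*

Condition (C1) is a version of assumption (A3) of Ta et al. It lets the design depend on the $u_i$ in any way, for example through stratification or a size variable. Some restriction on the use of the remaining covariates is necessary, because a sample balanced on all of them gives $\hat Y_{\rm wls}=\hat Y^*$. Conditions (C2) and (C3) require only bounded relative weights and laws of large numbers in a fixed dimension. For normal errors, (2.2) shows that the limits are also the variances of limiting normal distributions.

Part (b) shows that the condition $p/n\to0$ cannot be weakened to a limit $\gamma\in(0,1)$ for any design in this class. This does not mean that $\hat Y_{\rm wls}$ is worse than the oracle. The factor $1/(1-a)$ in (2.5) is the cost of noisy weights. However, $1/\tilde w=1/w+c$, so the weighting effect $Ew^2$ of Kish (1992) is replaced by that of flatter weights.

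## 3. When Efficiency Deteriorates with the Dimension

We now hold the design and the law of $(w,u)$ fixed, and vary $\gamma$. Let $w_-$ and $w_+$ be the essential infimum and supremum of $w$, and define

$$R=w_+/w_-,\qquad \pi_+=f/w_-,\qquad \pi_-=f/w_+.$$

Thus $[\pi_-,\pi_+]$ is the limiting range of the inclusion probabilities. Their ratio $R$ remains meaningful when $f=0$.

**Theorem 2.** *Consider the condition*

$$2(R-1)^2\le R\left(\sqrt{1-\pi_+}+\sqrt{1-\pi_-}\right)^2.\tag{3.1}$$

(a) *Under the assumptions of Theorem 1, (3.1) implies that $V$ is strictly increasing on $[0,1)$, whatever the joint law of $(w,u)$.*

(b) *Let $R>1$, $\pi_+\in[0,1]$ and $\pi_-=\pi_+/R$ violate (3.1). Then there is a design with these values, satisfying (C1)–(C3) with standard normal covariates, for which $V(\gamma)<V(0)$ for all sufficiently small $\gamma>0$.*

For $f=0$, condition (3.1) reads

$$R\le2+\sqrt3\approx3.73.$$

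If there is a take-all stratum, so that $\pi_+=1$, it reads $R\le3/2$.

For a particular design, the proof gives the initial slope

$$V'(0)=Ew^2\,(Ew^2-f)-2\min_{\phi\in\mathcal L}E\{w(w-\phi)^2\}.\tag{3.2}$$

For example, take stratified sampling with $q=0$ and $f=0$. The slope is then negative exactly when the limiting population coefficient of variation of $1/\pi_i$ exceeds $1/\sqrt2$.

The next result needs neither asymptotics nor a distribution for the covariates already in use. Let $R_S=\max_S\pi_i/\min_S\pi_i$. Let $\hat Y^+_{\rm wls}$ be the estimator obtained by adding one covariate with a known total, whose $N$ values are i.i.d. $N(0,1)$ and independent of $\mathcal F$ and the errors.

**Theorem 3.** *Assume (2.1), $p\le n-4$, and that the WLSE is unique.*

(a) *If $2(\sqrt{R_S}-1)^2<1-n/N$, then*

$$E\{(\hat Y^+_{\rm wls}-Y)^2\mid\mathcal F\}>E\{(\hat Y_{\rm wls}-Y)^2\mid\mathcal F\}.\tag{3.3}$$

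(b) *For every $R>3/2+\sqrt2$, there are covariate values and a sample with $R_S=R$, with $n/N$ as small as desired, for which the reverse strict inequality holds.*

At negligible sampling fractions, the critical ratio is therefore $3/2+\sqrt2\approx2.91$ if the conclusion must hold for every realized sample and every set of covariates. Under (C1)–(C3), it rises to $2+\sqrt3$ in the limit.

## 4. Examples

Any finitely supported law of $w>0$ with $Ew=1$ and $w\ge f$ can be realized with $x_i\sim N(0,I_p)$, in either of two ways. Let $f_N=f$ if $f>0$, and otherwise let $f_N\to0$ with $Nf_N\to\infty$.

The first design is stratified simple random sampling with fixed strata, and one regression fitted to the whole sample. A value $v$ of $w$ corresponds to a stratum with population share $vP(w=v)$ and sampling rate $f_N/v$, up to rounding. Here $q=0$ and $\hat N=N$.

The second design is Poisson sampling with the same shares and rates, with classes defined by intervals of $|x_{i1}|$. Here $q=1$ and $u_i=x_{i1}$. The inclusion probability is a known function of $x_i$, as in Ta et al., and their conditions (A1)–(A3) hold with probability tending to one.

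In both cases, $g=\tilde w/E\tilde w$; in the second, this follows from the symmetry of $u$ given $w$. With $h=cw/(1+cw)$ and $f=0$, formula (2.5) becomes

$$V(\gamma)=\frac1{E\{h(1-h)\}}-\frac1\gamma.\tag{4.1}$$

**Theorem 4.** *Let $f=0$.*

(a) *Under the assumptions of Theorem 1,*

$$\frac{V(\gamma)}{V(0)}\ge\frac{4R}{(1+R)^2(1-\gamma)}.$$

*For two equally large strata sampled at rates in the ratio $R$, the ratio of the two sides tends to one as $R\to\infty$, for each fixed $\gamma\in(0,1)$.*

(b) *For every $J\ge1$, there is a design of the above form, with $J+1$ strata, for which $V(\gamma)-V(0)$ changes sign at least $2J$ times on $(0,1)$.*

Thus, at every $\gamma\in(0,1)$, estimating $\beta$ can be better than knowing it by an arbitrarily large factor. The largest possible factor is asymptotic to $(1-\gamma)R/4$. When $\beta=0$, the oracle is the Horvitz–Thompson estimator. Part (b) then shows that there need not be a single dimension beyond which the GREG estimator becomes worse than $\hat Y_{\rm ht}$ and below which it is better.

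Table 1 evaluates (4.1). When $R=20$, using $0.3n$ irrelevant covariates reduces the limiting variance to about one third of the oracle variance.

Table 1. The limit $V(\gamma)$ for two equally large strata and $f=0$. The column $\gamma=0$ is the oracle.

| $R$ | $\gamma=0$ | $0.1$ | $0.3$ | $0.5$ | $0.8$ |
|---|---|---|---|---|---|
| 1 | 1.00 | 1.11 | 1.43 | 2.00 | 5.00 |
| 3 | 1.33 | 1.43 | 1.70 | 2.22 | 5.15 |
| 10 | 3.03 | 2.55 | 1.99 | 2.27 | 5.12 |
| 20 | 5.51 | 3.04 | 1.85 | 2.17 | 5.07 |

## 5. Discussion

Within the class (C1)–(C3), the deterioration expected by Ta et al. (2020) is guaranteed precisely on the range (3.1). Outside that range, the estimator with the true coefficient need not be a lower benchmark.

The gain depends on model (2.1), and we do not recommend adding noise covariates in practice. If $V(\gamma)<V(0)$, then $Eg^2<Ew^2$, and hence $E(wg)<Ew^2$. By (S.5) below, the GREG estimate of the population mean of $w_i$ tends to $E(wg)$. In the stratified examples, the true mean tends to $Ew^2$. Whenever the oracle is beaten in these examples, design consistency is therefore lost for some study variable. In particular, there is no conflict with the bound of Godambe and Joshi (1965) for design-unbiased estimators.

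Theorem 2(a) concerns additional covariates that are independent of the design, and this restriction cannot be dropped. The remark in Section S2 shows that a single covariate related to the design can lower $V(\gamma)$, however close $R$ is to one. We have not treated heteroscedastic errors, or designs that use a diverging number of covariates.

## Supplementary Material

### S1. Proof of Theorem 1

Condition on $S$ and the $(u_i,\pi_i)$. By passing to subsequences along which their assumed limits hold almost surely, we may treat them as nonrandom. Bounded convergence then removes the conditioning.

Put $m=p-q$, $f_n=n/N$ and $W=\operatorname{diag}(w_i)$. Let $Z$ be the $n\times m$ matrix with rows $z_i^T$, $i\in S$, and columns $Z_1,\dots,Z_m$. We use the theorem of Bai and Yin (1993): for i.i.d. standardized entries with a finite fourth moment and $m/n\to\gamma\in(0,1)$, $\lambda_{\min}(Z^TZ/n)\to(1-\sqrt\gamma)^2$. Thus, for some $\delta>0$,

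$$P\{\lambda_{\min}(Z^TWZ)\ge\delta n\}\to1.\tag{S.1}$$

For a matrix $M$ with $n$ rows, let the columns of $H$ be an orthonormal basis of $\operatorname{range}(M)^\perp$, and define

$$K(M)=H(H^TW^{-1}H)^{-1}H^T.\tag{S.2}$$

The nonzero eigenvalues of $K(M)$ lie between $\min w_i$ and $\max w_i$. Moreover, $W^{-1/2}K(M)W^{-1/2}$ is the orthogonal projection onto $\operatorname{range}(W^{1/2}M)^\perp$. Hence $0\preceq K(M)\preceq W$, and $K(M)=W-WM(M^TWM)^{-1}M^TW$ if $M$ has full column rank. Write

$$K=K(Z),\qquad G=WZ(Z^TWZ)^{-1},\qquad \tilde W=(W^{-1}+cI)^{-1}.$$

The following lemma uses the standard resolvent method (Silverstein and Bai (1995); Rubio and Mestre (2011)). We prove it under our moment condition.

**Lemma 1.** *For any sequences of nonrandom unit vectors $\xi,\eta$,*

$$\xi^T(K-\tilde W)\eta\to0,\qquad \xi^T\Big(K^2-\frac{\tilde W^2}{1-a}\Big)\eta\to0,\qquad \operatorname{tr}(G^TG)\to\frac a{1-a}.$$

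*Proof.* We use two elementary bounds for a vector $z$ with independent standardized entries and bounded fourth moments. They are $E(\xi^Tz)^4\le C\|\xi\|^4$ and, for symmetric $M$, $\operatorname{var}(z^TMz)\le C\operatorname{tr}M^2$.

*First limit.* Fix $t>0$. Let $F=(W^{-1}+tZZ^T/n)^{-1}$, and let $F_j$ be the same matrix with $Z_j$ omitted. Both have bounded norm, and

$$F_j-F=\frac{(t/n)F_jZ_jZ_j^TF_j}{1+tZ_j^TF_jZ_j/n}.$$

Hence $\|\xi^T(F-F_j)\eta\|_{L^2}=O(1/n)$ and $|\operatorname{tr}(F-F_j)|\le\|W\|$. By the Efron–Stein inequality, $\xi^TF\eta$ and $n^{-1}\operatorname{tr}F$ have variances $O(1/n)$. With $\tau_n=n^{-1}E\operatorname{tr}F$, it follows that $\|Z_j^TF_jZ_j/n-\tau_n\|_{L^2}=O(n^{-1/2})$.

Take expectations in the identity

$$\xi^T\eta=\xi^TFW^{-1}\eta+\frac tn\sum_{j=1}^m\frac{\xi^TF_jZ_j\,Z_j^T\eta}{1+tZ_j^TF_jZ_j/n}.$$

The denominators are at least one, so replacing them by $1+t\tau_n$ costs $O(n^{-1/2})$, by the Cauchy–Schwarz inequality. The bounds are uniform in $\xi,\eta$, and give

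$$\|EF-(W^{-1}+c_nI)^{-1}\|=O(n^{-1/2}),\qquad c_n=\frac{tm/n}{1+t\tau_n}.$$

Take traces and use $c_n/t+c_n\tau_n=m/n$. This shows that $c_n$ converges to the unique root $c(t)\ge0$ of

$$c(t)/t+E[c(t)w/\{1+c(t)w\}]=\gamma.$$

As $t\to\infty$, $c(t)\to c$. Finally, $F=W-WZ(Z^TWZ+nI/t)^{-1}Z^TW$, so $\|F-K\|\le\|W\|/(\delta t)$ on the event in (S.1). Letting $t\to\infty$ proves the first limit.

*Second limit.* The preceding argument did not use $Ew=1$. Apply it with $W^{-1}+sI$ in place of $W^{-1}$, for a fixed $s>0$. By (S.2), $K$ becomes

$$K(I+sK)^{-1}=K-sK^2+O(s^2).$$

The matrix $\tilde W$ becomes $(W^{-1}+c_sI)^{-1}$, where $(c_s-s)E\{w/(1+c_sw)\}=\gamma$. The implicit function theorem gives $c_s=c+s/(1-a)+O(s^2)$, so this matrix equals $\tilde W-s\tilde W^2/(1-a)+O(s^2)$. Both remainders are in operator norm, uniformly in $n$. Subtract the first limit, divide by $s$, and let $s\downarrow0$.

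*Third limit.* The first two limits hold for arbitrary sequences of unit vectors and involve bounded matrices. They therefore hold in $L^1$, uniformly over unit vectors. Consequently,

$$n^{-1}\operatorname{tr}K\to E\tilde w,\qquad n^{-1}\operatorname{tr}K^2\to E\tilde w^2/(1-a).$$

Let $K_j$ be $K$ with $Z_j$ omitted. The $j$th column of $G$ is $K_jZ_j/(Z_j^TK_jZ_j)$, so

$$\operatorname{tr}(G^TG)=\frac1n\sum_{j=1}^m\frac{Z_j^TK_j^2Z_j/n}{(Z_j^TK_jZ_j/n)^2}.$$

On the event in (S.1), $Z_j^TK_jZ_j/n\ge\delta$ for every $j$. Also, $K_j-K$ has rank at most one and bounded norm. Thus $E|Z_j^TK_j^rZ_j-\operatorname{tr}K^r|=O(\sqrt n)$ for $r=1,2$. The sum therefore tends to $\gamma E\tilde w^2/\{(1-a)(E\tilde w)^2\}$. This equals $a/(1-a)$, because $\gamma=cE\tilde w$. ∎

We now prove the theorem. Let $B$ have rows $(1,u_i^T)$, $i\in S$. Put $b=(1,u^T)^T$, $\zeta=\sum_{i\notin S}z_i$ and $\hat g=f_n\omega$. By Lemma 1, $B^TKB/n\to E(\tilde wbb^T)$, which is positive definite. Together with (S.1), this shows that $(B,Z)$ has full column rank with probability tending to one.

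On that event, $\hat g$ is the unique vector in the range of $W(B,Z)$ satisfying

$$Z^T\hat g=f_n(Z^T\mathbf1+\zeta),\qquad n^{-1}B^T\hat g=N^{-1}\Big(\hat N,\sum_Uu_i^T\Big)^T.\tag{S.3}$$

The last vector tends to $E(wb)$, by (C2) and (C3). Since $Z^TK=0$, $Z^TG=I$ and $GZ^T=I-KW^{-1}$, we can write

$$\hat g-f_n\mathbf1=K(B\hat\theta-f_nW^{-1}\mathbf1)+f_nG\zeta,\tag{S.4}$$

where $\hat\theta$ is determined by the second equation of (S.3).

The vector $\zeta$ is independent of $Z$. Its entries are independent and centered, with variance $N-n$ and fourth moment $O\{(N-n)^2\}$. Also, $\|G\|^2=O_p(1/n)$, by (S.1). Computing means and variances given $Z$ yields

$$n^{-1}\|f_nG\zeta\|^2\to\frac{af(1-f)}{1-a},\qquad n^{-1}f_n\xi^TG\zeta\to0,$$

for any $Z$-measurable $\xi$ with $\|\xi\|=O_p(\sqrt n)$.

Insert (S.4) into (S.3) and apply Lemma 1. We obtain $\hat\theta\to\theta$, where the function

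$$f+\tilde w(b^T\theta-f/w)=\tilde w(b^T\theta+cf)$$

satisfies (2.4), and hence equals $g$. Replacing $\hat\theta$ by $\theta$ changes (S.4) by $o_p(\sqrt n)$ in norm. Another application of Lemma 1 gives

$$\frac{\|\hat g-f_n\mathbf1\|^2}{n}\to\frac{E(g-f)^2+af(1-f)}{1-a},\qquad \frac1n\sum_Sw_i\hat g_i\to E(wg).\tag{S.5}$$

By (2.2), $\mathcal V(\hat Y_{\rm wls}-Y)=n^{-1}\|\hat g-f_n\mathbf1\|^2+f_n(1-f_n)$. Since $Eg=1$, this tends to $V(\gamma)$. The same expression with $w_i$ in place of $\hat g_i$ tends to $V(0)$. This proves (a).

For (b), note that $n^{-1}\sum_S\hat g_i\to1$, so $n^{-1}\|\hat g\|^2\to V(\gamma)+f=Eg^2+aV(\gamma)$. Therefore

$$\mathcal V(\hat Y_{\rm wls}-\hat Y^*)=n^{-1}\sum_S(\hat g_i-w_i)^2\to E(g-w)^2+aV(\gamma).$$

Jensen's inequality gives $Eg^2\ge1$ and $a\ge cE\tilde w=\gamma$. Thus

$$V(\gamma)\ge(1-f)/(1-\gamma),\tag{S.6}$$

and (b) follows. ∎

### S2. Proof of Theorem 2

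If $w$ is constant, then $V(\gamma)=(1-f)/(1-\gamma)$. Assume that it is not. Since $\gamma$ is strictly increasing in $c$, we may study $V$ as a function of $c$. Put

$$k=1+cw,\qquad h=c\tilde w=1-1/k,\qquad E^*\phi=E(\tilde w\phi)/E\tilde w.$$

Then $a=E^*h$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$ under $E^*$. Because $w=\tilde wk$, equation (2.4) says that $\ell=\Pi k$.

*Step 1: the derivative.* Since $\partial_c\tilde w=-\tilde w^2$, we have $\partial_cg=\tilde w(\partial_c\ell-g)$. Differentiating (2.4) gives $\partial_c\ell=\Pi g$. Hence

$$\partial_cEg^2=-2E\{\tilde w(g-\Pi g)^2\}.\tag{S.7}$$

At $c=0$, we have $\partial_c\gamma=1$ and $\partial_ca=Ew^2$, which proves (3.2).

Now let $c>0$. From $c\,\partial_ch=h(1-h)$ and $a=Eh^2/Eh$, we obtain

$$c\,\partial_ca=a(1-a)-2\operatorname{var}^*h.$$

Combine this with (S.7), $cg=h\ell$ and $1=E\tilde w\,E^*k$. The result is

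$$c\,\partial_c\log V=a(1-T_1-T_2),\tag{S.8}$$

where

$$T_1=\frac{2\operatorname{var}^*h}{a(1-a)},\qquad T_2=\frac{2E^*[\{h\ell-\Pi(h\ell)\}^2]}{a\{E^*(h\ell^2)-cfE^*k\}}.$$

The denominator of $T_2$ is positive, being a positive multiple of $Eg^2-f$.

Let $h_\pm$ and $k_\pm$ be the values of $h$ and $k$ at $w_\pm$. Set $\kappa=k_+/k_->1$ and $r=h_+/h_->1$. Direct calculation gives

$$r\kappa=R,\qquad R-\kappa=(R-1)(1-h_-),\qquad h_+(1-h_-)=Rh_-(1-h_+).\tag{S.9}$$

We use the inequality of Bhatia and Davis (2000): a variable in $[h_-,h_+]$ with mean $\nu$ has variance at most $(\nu-h_-)(h_+-\nu)$.

*Step 2: a bound for $T_1$.* Write $t=(a-h_-)/(h_+-a)\in(0,\infty)$, so that $a=(h_-+h_+t)/(1+t)$. The variance bound, the Cauchy–Schwarz inequality and (S.9) give

$$\begin{aligned}T_1&\le\frac{2(h_+-h_-)^2t}{(h_-+h_+t)\{1-h_-+(1-h_+)t\}}\\&\le\frac{2(h_+-h_-)^2}{\{\sqrt{h_-(1-h_+)}+\sqrt{h_+(1-h_-)}\}^2}=2h_-(1-h_+)(\sqrt R-1)^2.\end{aligned}\tag{S.10}$$

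*Step 3: a bound for $T_2$.* Let $\bar a=E^*(h\ell^2)/E^*\ell^2$. Because $\bar a\ell\in\mathcal L$, the variance bound under the law weighted by $\ell^2$ gives

$$E^*[\{h\ell-\Pi(h\ell)\}^2]\le E^*\{(h-\bar a)^2\ell^2\}\le(\bar a-h_-)(h_+-\bar a)E^*\ell^2.\tag{S.11}$$

If $\bar a=h_-$, then $T_2=0$ and (S.14) below holds. Assume that $\bar a>h_-$.

We next show that $\bar a$ cannot greatly exceed $a$, however the weights depend on $u$. Since $\ell=\Pi k$ and $1\in\mathcal L$, we have $E^*\ell=E^*k$ and $E^*\ell^2\le E^*k^2$. Also, $(E^*\ell)^2\le E^*k\,E^*(\ell^2/k)$. Therefore

$$E^*k\le E^*(\ell^2/k)=(1-\bar a)E^*\ell^2\le(1-\bar a)E^*k^2.\tag{S.12}$$

It follows that $\bar a\le E^*(hk^2)/E^*k^2<h_+$, and hence

$$\bar t:=\frac{\bar a-h_-}{h_+-\bar a}\le\frac{E^*\{(h-h_-)k^2\}}{E^*\{(h_+-h)k^2\}}\le\kappa^2t.\tag{S.13}$$

Put $s_0=\sqrt{1-\pi_+}$ and $s_1=\sqrt{1-\pi_-}$, so that $s_0\le s_1$. From (S.12) and the identity $cf(1-h)=hf/w$ at $w=w_\pm$,

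$$\frac{E^*(h\ell^2)-cfE^*k}{E^*\ell^2}\ge\bar a-cf(1-\bar a)=\frac{h_-(s_0^2+s_1^2r\bar t)}{1+\bar t}.$$

Combining this with (S.11) and $a=h_-(1+rt)/(1+t)$ gives

$$T_2\le\frac{2(r-1)^2\bar t}{(1+\bar t)(s_0^2+s_1^2r\bar t)}\cdot\frac{1+t}{1+rt}.$$

The last factor decreases in $t$. By (S.13), it is at most

$$\frac{\kappa^2+\bar t}{\kappa^2+r\bar t}\le\frac{\kappa^2(1+\bar t)}{\kappa^2+r\bar t}.$$

Furthermore,

$$(s_0^2+s_1^2r\bar t)(r\bar t+\kappa^2)\ge r\bar t(s_0+\kappa s_1)^2\ge r\bar t\,\kappa(s_0+s_1)^2.$$

The first inequality is Cauchy–Schwarz, and the second uses $\kappa\ge1$ and $s_1\ge s_0$. With (S.9), we conclude that

$$T_2\le\frac{2(r-1)^2\kappa}{r(s_0+s_1)^2}=\frac{2(R-1)^2}{R(s_0+s_1)^2}(1-h_-)^2.\tag{S.14}$$

*Step 4: proof of (a).* Under (3.1), inequality (S.14) gives $T_2\le(1-h_-)^2$. Condition (3.1) also implies $R\le2+\sqrt3<4$, so (S.10) gives $T_1\le2h_-(1-h_-)$. Thus $T_1+T_2\le1-h_-^2$. By (S.8),

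$$c\,\partial_c\log V\ge ah_-^2>0$$

for all $c>0$. Since $V$ is continuous at zero, (a) follows.

*Step 5: proof of (b).* Use either design of Section 4 with two classes, having population shares $1/(1+t)$ and $t/(1+t)$, where $t>0$ is now free. Sample the first class at $R$ times the rate of the second, with limiting rates $\pi_+$ and $\pi_-$. The minimum in (3.2) is attained at a constant. Also, $Ew^2$ and that minimum are the population mean and variance of the relative weight. Hence

$$V'(0)=\frac{w_-^2}{(1+t)^2}\left\{(1+Rt)(s_0^2+s_1^2Rt)-2(R-1)^2t\right\}.$$

Now

$$\inf_{t>0}\frac{(1+Rt)(s_0^2+s_1^2Rt)}{t}=R(s_0+s_1)^2.$$

If (3.1) fails, some $t>0$ therefore gives $V'(0)<0$. ∎

*Remark.* Fix $\gamma>0$, and let $w$ take finitely many values, at least three. Then $1,k,h$ are linearly independent. Choose a function $\phi$ of $w$ that is orthogonal to $1$ and $k$ under $E^*$, with $E^*\phi^2=1$ and $E^*(h\phi)<0$. Pass from $q=0$ to $q=1$ by adding the covariate $u=\phi+\varepsilon(k-E^*k)$. This leaves $c$ and $a$ unchanged, and changes $\ell$ from $E^*k$ to $E^*k+\varepsilon\operatorname{var}^*(k)\phi+O(\varepsilon^2)$. For small $\varepsilon>0$, it lowers $E^*(h\ell^2)$, and hence $V(\gamma)$.

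### S3. Proof of Theorem 3

Let $A$ have rows $(1,x_i^T)$, $i\in S$, and now let $K=K(A)$, as defined in (S.2). Extend $K$ and $\omega$ by zeros to all of $U$, and put $e=\omega-\mathbf1\in\mathbb R^N$. By (2.2), the conditional mean squared error is $\mu^2(\hat N-N)^2+\sigma^2\|e\|^2$.

Let $z\sim N(0,I_N)$ be the new covariate, and put $Q=z^TKz$. The calibration equations show that $e$ becomes $e^+=e-Kz(e^Tz)/Q$. Thus

$$\|e^+\|^2-\|e\|^2=\frac{(e^Tz)^2\,z^TK^2z}{Q^2}-\frac{2(e^Tz)(e^TKz)}Q.\tag{S.15}$$

Expectations below are over $z$. The rank of $K$ is at least three, so $E(1/Q)<\infty$.

(a) Formula (S.15) does not change when $W$ is rescaled, so assume that $\min_Sw_i=1$. Every eigenvalue $\lambda_j$ of $K$ is then zero or at least one, and $z^TK^2z\ge Q$. Express $e$ and $z$ in an orthonormal eigenbasis of $K$. Cross terms vanish by sign symmetry, so the expectation of (S.15) is at least

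$$\sum_je_j^2(1-2\lambda_j)E(z_j^2/Q).$$

If $\lambda_j=0$, then $E(z_j^2/Q)=E(1/Q)$. Otherwise, $1-2\lambda_j<0$, and $E(z_j^2/Q)\le E(1/Q)$ because $1/Q$ decreases in $z_j^2$. The expectation is therefore at least

$$E(1/Q)\,(\|e\|^2-2e^TKe).\tag{S.16}$$

On $S$, write $\omega=Wv$ with $v\in\operatorname{range}(A)$. The matrix $K$ annihilates $\mathbf1$ and $v$, and $K\preceq W$. Hence

$$\begin{aligned}e^TKe&=(\omega-\sqrt{R_S}\,v)^TK(\omega-\sqrt{R_S}\,v)\\&\le\sum_S\frac{(w_i-\sqrt{R_S})^2}{w_i}\,\omega_i^2\le(\sqrt{R_S}-1)^2\|\omega\|^2.\end{aligned}$$

On the other hand, $\|e\|^2\ge\|\omega\|^2-(\mathbf1^T\omega)^2/N\ge(1-n/N)\|\omega\|^2$. Since $\omega\ne0$, (S.16) is positive under the stated condition.

(b) Take $S=\{1,\dots,n\}$ and, after rescaling, $W=\operatorname{diag}(R,1,\dots,1)$. Let $p=1$, with sample vector $x$ given by

$$x_1=1,\qquad x_2=R^{3/4},\qquad x_3=\dots=x_n=-\frac{R+R^{3/4}}{n-2}.$$

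Then $\mathbf1^TWx=0$. Fix any $N>n$, and let $X\to\infty$ by changing the covariate of a nonsampled unit. The vector $e/\|e\|$ tends to $\bar e=Wx/\|Wx\|$, extended by zeros. The expectation of (S.15) is a quadratic form in $e$, so it suffices to show that it is negative at $\bar e$ for large $n$.

As $n\to\infty$, $x^TW^jx\to R^j+R^{3/2}$, while $\mathbf1^TW^2x=R^2-R$. Consequently,

$$\bar e^TK\bar e=\frac{x^TW^3x}{x^TW^2x}-\frac{x^TW^2x}{x^TWx}+O(1/n)\to(\sqrt R-1)^2.$$

By (S.2), the $n-2$ nonzero eigenvalues of $K$ lie in $[1,R]$, and all but at most one equal one. Thus $n/Q\to1$ in $L^2$, and the bounded variable $z^TK^2z/Q$ tends to one in probability. Hence $n$ times the expectation of (S.15) at $\bar e$ tends to $1-2(\sqrt R-1)^2$. This is negative when $R>3/2+\sqrt2$. ∎

### S4. Proof of Theorem 4

(a) From $E\{(w-w_-)(w_+-w)\}\ge0$ and $Ew=1$, we obtain the Kantorovich bound

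$$V(0)=Ew^2\le w_-+w_+-w_-w_+\le\frac{(1+R)^2}{4R}.$$

Together with (S.6), this gives the inequality.

For two equally large strata, $w$ equals $(R+1)/2$ with probability $1/(R+1)$, and $(R+1)/(2R)$ otherwise. Thus $V(0)=(1+R)^2/(4R)$. Since $0\le h\le1$, we also have $\operatorname{var}h\le1/(R+1)$. Therefore $E\{h(1-h)\}=\gamma(1-\gamma)-\operatorname{var}h\to\gamma(1-\gamma)$, and (4.1) gives $V(\gamma)\to1/(1-\gamma)$.

(b) Put $M=8J+1$. For $j=0,\dots,J$, let $w$ be proportional to $T^{-j}$ on stratum $j$. Give stratum $0$ the sample share $1/M$, and each other stratum the share $8/M$. As $T\to\infty$, $V(0)=Ew^2/(Ew)^2\to M$.

For $1\le j\le J$, choose $c$ so that $cw=1$ on stratum $j$. Then $E\{h(1-h)\}\ge2/M$, so (4.1) gives $V<M/2$.

For $0\le j\le J$, choose $c$ so that $cw=T^{1/2}$ on stratum $j$. Then $h(1-h)\le T^{-1/2}$ on every stratum, and $\gamma\ge1/(2M)$. Hence $V\ge T^{1/2}-2M$.

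These two sets of values of $c$ interlace. For large $T$, we have $V<V(0)$ on the first set and $V>V(0)$ on the second, which gives at least $2J$ sign changes. ∎
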